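# Regret Exponents for Learning POMDPs without Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted learning in partially observable Markov decision processes (POMDPs) whose reward is a known but unobserved function of the hidden state. Xiong, Chen, Gao and Zhou obtain regret $\tilde O(T^{2/3})$ when the transition matrices are positive and invertible and the observation matrix has full rank. We remove the rank conditions in the favourable case where only the observation matrix is unknown. Every rational number in $(2/3,1)$ is then the exact minimax regret exponent of a finite problem. With $M$ states the exponent can be exponentially close to one, and it is undecidable whether sublinear regret is possible. If invertibility is retained, the regret is either linear or $\tilde O(T^{1-1/(4M-2)})$, and this exponent is attained.

## 1. Introduction

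In a POMDP the agent acts on noisy measurements of an evolving state. In applications such as maintenance and medical screening, the reward depends on that state and is itself hidden. Predicting the measurements is then not enough: the agent must learn what they say about the state.

Xiong et al. (2021) give a regret bound of order $T^{2/3}\sqrt{\log T}$ for this setting. Besides positivity conditions, they impose two rank conditions inherited from the spectral estimator. The transition matrices must be invertible, and the observation distributions must be linearly independent. We ask how much of their guarantee a better algorithm could retain without these conditions.

If all parameters are unknown, linear regret is immediate, since an uninformative sensor hides the dynamics. We therefore give the agent the transition matrices and the reward function, and let the sensor be an *arbitrary* stochastic matrix. An uninformative sensor is now harmless, because it does not help the oracle either. We make three contributions.

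First, we show that no exponent below one covers all learnable problems. Every rational $\gamma\in(2/3,1)$ occurs as an exact minimax rate $\Theta(T^\gamma)$, and $1-\gamma$ can be of order $2^{-M/8}$ (Theorem 1). The examples have binary observations, and all their transition probabilities are within ten percent of $1/M$. Since the sensor is unrestricted, the difficulty cannot be planted in the model class. Instead, the dynamics are designed to evaluate prescribed quadratic forms in the sensor.

Second, we show that the rank conditions cannot be replaced by a checkable necessary and sufficient condition. It is undecidable whether a given problem admits sublinear regret (Theorem 2).

Third, we determine what invertibility alone provides. Under it, every learnable problem has regret $\tilde O(T^{1-1/(4M-2)})$, and the exponent is optimal for every $M\ge2$ (Theorem 3). For two states it equals $5/6$.

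### 1.1. Related Literature

Russo et al. (2025a,b) obtain $\tilde O(\sqrt T)$ regret for average-reward POMDPs under rank conditions, first with a known sensor and then with an unknown one. For episodic multi-step revealing POMDPs with observed rewards, the rate is $T^{2/3}$ (Liu et al. 2022, Chen et al. 2023). Combination locks, as in Jin et al. (2020), give sample complexities exponential in the size of the model. Those examples enlarge the constant in front of the rate, whereas ours change its exponent.

Hidden rewards connect our problem to partial monitoring, where a finite game has exponent $0$, $1/2$, $2/3$ or $1$ (Bartók et al. 2014). The closest result to Theorem 1 is by Lattimore (2022), who realizes every exponent in $[1/2,1]$ using games with infinitely many outcomes. Our problems are finite. Theorem 2 uses a reduction from probabilistic automata, a device applied to planning by Madani et al. (2003) and to ergodic models by Chatterjee et al. (2024).

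Theorem 3 is related to estimation in latent variable models. Abraham et al. (2023) show that two-state hidden Markov models with emission separation $\sigma$ need order $\sigma^{-6}$ samples. The rate $n^{-1/(4M-2)}$ for finite mixtures is due to Heinrich and Kahn (2018); see also Wu and Yang (2020). The lower bound in Theorem 3 adapts their moment matching, and our upper bound borrows the idea of clustering at several scales. The new part is the regret dichotomy for all invertible controlled dynamics, without an identifiability assumption. Other recent work on parameter recovery includes Pham et al. (2026), Shaw et al. (2026) and Zhang et al. (2026).

Section 2 formulates the problem, Section 3 presents the construction, Section 4 states the results, and Section 5 concludes. The proofs are in the e-companion.

## 2. Problem Formulation

A *problem* consists of the following data, all known to the agent:

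- finite sets $\mathcal M$, $\mathcal I$, $\mathcal O$ of states, actions and observations, with $M=|\mathcal M|\ge2$;
- a transition matrix $P^{(i)}$ for each action $i$;
- a reward function $R:\mathcal M\times\mathcal I\to[0,1]$.

The unknown *sensor* is a stochastic matrix $\Omega(o|m)$. We set $\|\Omega-\Omega'\|=\max_m\|\Omega(\cdot|m)-\Omega'(\cdot|m)\|_1$.

The initial state $M_0$ has distribution $b$. In period $t$ the agent selects $I_t$, possibly at random, from the history $\mathcal H_t=(I_0,O_1,\dots,I_{t-1},O_t)$. It earns $R(M_t,I_t)$ without seeing it. Then $M_{t+1}\sim P^{(I_t)}(M_t,\cdot)$ and $O_{t+1}\sim\Omega(\cdot|M_{t+1})$. This is the model of Xiong et al. (2021) with a sensor that does not depend on the action.

### 2.1. Assumptions

**Assumption A.** $\epsilon:=\min_{i,m,m'}P^{(i)}(m,m')>0$.

**Assumption B.** Every $P^{(i)}$ is invertible.

These are Assumptions 1 and 3 of Xiong et al. (2021). Assumption A holds throughout, and Assumption B is used only where stated. We assume nothing about the sensor.

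### 2.2. Learning the Sensor

Let $J_T(\pi,\Omega,b)$ be the expected reward of policy $\pi$ in periods $0,\dots,T-1$. The optimal gain $\rho^*(\Omega)=\lim_T T^{-1}\max_\pi J_T(\pi,\Omega,b)$ exists and does not depend on $b$ (Lemma EC.1). The minimax regret is
$$\mathcal R_T^*=\inf_\pi\sup_{\Omega,b}\{T\rho^*(\Omega)-J_T(\pi,\Omega,b)\},$$
where $\pi$ may depend on $T$ and $\Omega$ ranges over all sensors. Constants $c,C>0$, including those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the problem.

## 3. The Construction

The input is a finite list of quadratic forms $g_l(x)=\sum_{k,k'}G_l(k,k')x_kx_{k'}$ on $\mathbb R^n$, with $n\ge3$ and $|G_l(k,k')|\le1$. The state space is
$$\mathcal M=\{(k,\alpha,\beta,\zeta):1\le k\le n,\ \ \alpha,\beta,\zeta\in\{\pm1\}\},\qquad M=8n.$$
We regard $\alpha,\beta,\zeta$ as functions on $\mathcal M$. Let $e_k$ be the indicator of the states with first coordinate $k$, and $\mathbb 1_m$ the indicator of state $m$. We write $\langle\cdot\rangle$ for the uniform average over $\mathcal M$, and $(u\otimes v)(m,m')=u(m)v(m')$.

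The observations are $\pm1$. A sensor is thus a function $f\in[-1,1]^{\mathcal M}$, with $\Omega(o|m)=(1+of(m))/2$. Put
$$x_k(f)=n\langle f\alpha e_k\rangle\in[-1,1].$$

Each action is specified by a kernel $K=\sum_ju_j\otimes v_j$ with $|K|\le1$ and $\langle v_j\rangle=0$. Its transition matrix is
$$P(m,m')=\frac{1+\tau K(m,m')}{M},\qquad \tau=\frac1{10}.$$
Let $q$ be the unnormalized density of the state with respect to the uniform distribution. After this action and observation $o$, it becomes
$$q'=\frac{1+of}{2}\Big(\langle q\rangle+\tau\sum_j\langle qu_j\rangle v_j\Big).\tag{1}$$

### 3.1. Exploration: Probes and Tests

The following actions, called *experiments*, have reward zero.

- The *reset* has $K=0$.
- The *probes* have $K=\mathbb 1_m\otimes v$. Here $m$ is any state, and $v$ is either $\beta$, or $\zeta$ times the indicator of one value of $(k,\alpha,\beta)$.
- *Test* $l$ has $K=\sum_{k,k'}G_l(k,k')\,(\alpha\beta e_k)\otimes(\alpha e_{k'})$.

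### 3.2. Exploitation: Bets

Two further actions $\pm1$, called *bets*, share the kernel
$$K=(\alpha e_1)\otimes(\zeta e_2)+(\alpha\zeta e_2)\otimes(\zeta e_3).$$
Their rewards are $R(\cdot,\pm1)=\frac12\pm\lambda r$, where $r=\alpha\zeta e_3$ and $\lambda=1/(20M)$.

### 3.3. Discussion of the Construction

A probe with $v=\beta$ followed by test $l$ measures $g_l(x)$ and the product $g_l(x)f(m)$. The whole sensor can therefore be recovered by division, with an accuracy that degrades as the forms approach zero. The other probes use the part of $f$ that is odd in $\zeta$ in the same way.

When that odd part vanishes, the bit $\zeta$ acts as a hidden register in which successive bets multiply $x_1$, $x_2$ and $x_3$. The best bet depends on the sign of this product. The regret is thus governed by how large $x_1x_2x_3$ can be while all the forms are small.

## 4. Regret Analysis

We say that the forms have *order* $\theta$ if:

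**(G1)** $\max_l|g_l(x)|\ge c\max(|x_1|,|x_2|,|x_3|)^\theta$ on $[-1,1]^n$.

**(G2)** Every $g_l$ is even in $x_1$. For each $\sigma\in(0,1/2]$ there is $x\in[-1/2,1/2]^n$ with $x_1=x_2=x_3=\sigma$ and $\max_l|g_l(x)|\le C\sigma^\theta$.

**Proposition 1 (From forms to regret).** *If the forms have order $\theta>2$, the problem of Section 3 has $\mathcal R_T^*=\Theta\big(T^{1-3/(2\theta+5)}\big)$.*

Call a problem *nearly uniform* if it has two observations and all its transition probabilities lie in $[0.9/M,\,1.1/M]$. Our main result follows by choosing the forms.

**Theorem 1.**

*(a) For every rational $\gamma\in(2/3,1)$ there is a nearly uniform problem with $\mathcal R_T^*=\Theta(T^\gamma)$.*

*(b) For every integer $p\ge2$ there is a nearly uniform problem with $M=8p+32$ states and*
$$\mathcal R_T^*=\Theta\big(T^{1-3/(2^{p+1}+5)}\big).$$

In (b), average regret $\delta$ is attainable for every $\delta>0$, but only at horizons of order $\delta^{-(2^{p+1}+5)/3}$. A variant of the construction gives the next result.

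**Theorem 2.** *No algorithm can decide whether a given nearly uniform problem with rational data has $\mathcal R_T^*=O(T^{4/5})$ or $\mathcal R_T^*=\Theta(T)$, even when promised that one of the two holds.*

We now turn to invertible dynamics. Let $\omega$ be the stationary distribution of $P^{(1)}$, and call the problem *balanced* if $\omega$ is stationary for every action. With $D_o=\operatorname{diag}\Omega(o|\cdot)$, the observable law is
$$L_{\Omega,b}(i_{0:t-1},o_{1:t})=bP^{(i_0)}D_{o_1}\cdots P^{(i_{t-1})}D_{o_t}\mathbf 1.$$
Two sensors are *equivalent* if $L_{\Omega,\omega}=L_{\Omega',\omega}$.

Let $d(\Omega,\Omega')$ be the maximum of $|L_{\Omega,\omega}-L_{\Omega',\omega}|$ over sequences of length at most $\ell$, a sufficiently large constant. Let $d_1$ be the same maximum over sequences that use only action 1. Let $\operatorname{diam}\Omega$ be the Euclidean diameter of the set of rows $\Omega(\cdot|m)$, and put $\kappa=2M-2$.

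**Proposition 2 (Rounding to an equivalence class).** *Suppose Assumptions A and B hold. For every sensor $\hat\Omega$ and $s>0$ there is a sensor $\tilde\Omega$ with the following property. Let $\Omega$ satisfy $d(\Omega,\hat\Omega)\le s^\kappa$ and, if the problem is balanced, $d_1(\Omega,\hat\Omega)\le(s+\operatorname{diam}\Omega)s^\kappa$. Then $\Omega$ is within $Cs$ of a sensor equivalent to $\tilde\Omega$.*

**Theorem 3.**

*(a) Under Assumptions A and B, either $\mathcal R_T^*=\Theta(T)$ or*
$$\mathcal R_T^*=O\big(T^{1-1/(4M-2)}(\log T)^{1/(2M-1)}\big).$$

*(b) For every $M\ge2$ there is a problem with two actions and two observations, satisfying Assumptions A and B, for which the second alternative holds and $\mathcal R_T^*\ge cT^{1-1/(4M-2)}$.*

**Remark 1 (Full-rank sensors).** Each lower bound above the rate $T^{2/3}$ in Theorems 1 and 3(b) uses only two sensors. If $|\mathcal O|$ is enlarged to $M$, a perturbation of size $T^{-2}$ makes them positive with linearly independent rows. By coupling and Lemma EC.2, this changes the regret by $O(1)$. The lower bound in Theorem 3(b) therefore holds among models satisfying all four assumptions of Xiong et al. (2021). This does not contradict their bound, whose constants depend on the smallest singular value of the sensor. It shows that no algorithm can remove that dependence and keep the exponent $2/3$.

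## 5. Conclusion and Future Work

With hidden rewards, the rank conditions affect the regret exponent and not only the choice of estimator. For known invertible dynamics, the largest sublinear exponent is exactly $1-1/(4M-2)$. For singular dynamics, it can be exponentially closer to one, and learnability is undecidable.

We have not determined the largest sublinear exponent for $M$ states without invertibility, nor whether the logarithm in Theorem 3(a) is necessary. Our learning algorithms use the horizon and are not computationally efficient.

---

# E-Companion

## EC.1. Three Preliminary Lemmas

Let $\mathcal F=\{\Omega_1,\dots,\Omega_F\}$ be a set of equivalent sensors. Extend $J_T$ and $L_{\Omega,b}$ linearly in $b$. Let $\mathcal C$ be the cone of tuples $\mathbf b=(b^1,\dots,b^F)$ of nonnegative vectors for which $L_{\Omega_k,b^k}$ does not depend on $k$. The components of such a tuple have a common mass, and $(\omega,\dots,\omega)\in\mathcal C$. Define
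$$V_T(\mathbf b)=\max_\pi\frac1F\sum_kJ_T(\pi,\Omega_k,b^k).$$
The span of a function is its maximum minus its minimum. For $V_T$, these are taken over tuples of mass one. The first lemma uses the convexity argument of Platzman (1980).

**Lemma EC.1.** *We have $\operatorname{span}V_T\le\operatorname{span}(R)/\epsilon$, and there is a number $\rho_{\mathcal F}$ with $\min V_T\le T\rho_{\mathcal F}\le\max V_T$ for all $T$.*

*Proof.* Let $\mathbf b_{i,o}=(b^kP^{(i)}D_o^k)_k\in\mathcal C$, where $D^k_o$ belongs to $\Omega_k$. Dynamic programming gives
$$V_{T+1}(\mathbf b)=\max_i\Big\{\frac1F\sum_kb^kR(\cdot,i)+\sum_oV_T(\mathbf b_{i,o})\Big\}.$$
Take $\mathbf b,\mathbf b'$ of mass one, and let $i$ be optimal at $\mathbf b$. By Assumption A the tuples $\mathbf b_{i,o}-\epsilon\mathbf b'_{i,o}$ lie in $\mathcal C$, and their masses sum to $1-\epsilon$. As a maximum of linear functions, $V_T$ is subadditive. Hence
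$$\sum_oV_T(\mathbf b_{i,o})\le\epsilon\sum_oV_T(\mathbf b'_{i,o})+(1-\epsilon)\max V_T.$$
It follows that $\operatorname{span}V_{T+1}\le\operatorname{span}R+(1-\epsilon)\operatorname{span}V_T$, which proves the first claim. The sequence $\max V_T$ is subadditive in $T$, and $\min V_T$ is superadditive. Fekete's lemma gives the second claim. ∎

For a singleton, $\rho_{\mathcal F}=\rho^*(\Omega_1)$. In general $\rho_{\mathcal F}\le F^{-1}\sum_k\rho^*(\Omega_k)$, and we call $\mathcal F$ *compatible* if equality holds. If some $\mathcal F$ is not compatible, averaging the regret over $\mathcal F$ with $b=\omega$ shows that $\mathcal R_T^*=\Theta(T)$.

**Lemma EC.2.** *The gain $\rho^*$ is Lipschitz in the sensor. If $\mathcal F$ is compatible, then for each $T$ there is a policy $\pi$ such that, for all $\Omega$, $b$ and $k$,*
$$T\rho^*(\Omega)-J_T(\pi,\Omega,b)\le C(1+T\|\Omega-\Omega_k\|).$$
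*The constant depends only on $\epsilon$ and $F$.*

*Proof.* Let $\pi$ be the dynamic programming policy. Its memory is a tuple of mass one, initially $(\omega,\dots,\omega)$. It is updated by Bayes' rule and reinitialized after an observation of probability zero.

Let $v_j^k(m,\mathbf b)$ be the expected reward of $\pi$ under $\Omega_k$ in the last $j$ periods, from state $m$ and memory $\mathbf b$, minus $j\rho^*(\Omega_k)$. Lemma EC.1 for $\{\Omega_k\}$ gives $v_j^k\le1/\epsilon$. By compatibility, the average over $k$ of $b^kv_j^k(\cdot,\mathbf b)$ is at least $-1/\epsilon$. So each of these terms is at least $-2F/\epsilon$.

Let $i$ be the action taken at $\mathbf b$. Since $v_{j-1}^k\le1/\epsilon$, we can write
$$v_j^k(\cdot,\mathbf b)=R(\cdot,i)-\rho^*(\Omega_k)+1/\epsilon-P^{(i)}h\qquad\text{with }h\ge0.$$
Thus $b^kP^{(i)}h\le C$. Every entry of $b^kP^{(i)}$ is at least $\epsilon$, so $h\le C/\epsilon$. Hence $|v_j^k|\le C$.

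Under $\Omega$, the one-step recursion for $v_j^k$ therefore holds up to an error $C\|\Omega-\Omega_k\|$. Telescoping yields
$$J_T(\pi,\Omega,b)\ge T\rho^*(\Omega_k)-C(1+T\|\Omega-\Omega_k\|).$$
Taking $F=1$ and $T\to\infty$ proves the Lipschitz property, and the stated bound follows. ∎

**Lemma EC.3.** *Suppose some actions have all their rewards in $[\frac12-\lambda,\frac12+\lambda]$, with $\lambda\le\epsilon/12$, and the remaining actions have reward zero. Then deleting the latter does not change $\rho^*(\Omega)$.*

*Proof.* Let $V_T$ be the value after deletion. Its span is at most $2\lambda/\epsilon\le1/6$. Hence
$$V_{T+1}\ge\tfrac12-\lambda+\min V_T>\max V_T.$$
The deleted actions therefore never attain the maximum in the full Bellman recursion. By induction the two values coincide. ∎

## EC.2. Proof of Proposition 1

Put $\gamma=(2\theta+2)/(2\theta+5)$. Suppose $f$ does not depend on $\zeta$, and let $x=x(f)$. For a bet, (1) gives
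$$\begin{aligned}2\langle q'\rangle&=(1+o\langle f\rangle)\langle q\rangle, &2\langle q'\alpha e_1\rangle&=\frac{ox_1}{n}\langle q\rangle,\\
2\langle q'\alpha\zeta e_2\rangle&=\frac{\tau ox_2}{n}\langle q\alpha e_1\rangle,\qquad &2\langle q'r\rangle&=\frac{\tau ox_3}{n}\langle q\alpha\zeta e_2\rangle.\end{aligned}\tag{EC.1}$$

### EC.2.1. The Lower Bound

Let $T$ be large and $\sigma=T^{-1/(2\theta+5)}$. Take $x^+$ from (G2), and obtain $x^-$ by changing the sign of its first coordinate. Consider the sensors $f^\pm=\sum_kx_k^\pm\alpha e_k$ with a uniform initial state. They satisfy $x(f^\pm)=x^\pm$, $\langle f^\pm\rangle=0$ and $|f^\pm|\le1/2$. Fix a policy and let $N$ be its number of experiments.

**Step 1: Information.** Let $b_t^\pm$ be the two beliefs along the same history. A transition contracts their $\ell_1$ distance by the factor $\tau$. The likelihoods $1+of^\pm$ lie in $[1/2,3/2]$ and differ by at most $2\sigma$. Bayes' rule therefore gives
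$$\|b_{t+1}^+-b_{t+1}^-\|_1\le6\tau\|b_t^+-b_t^-\|_1+8\sigma,$$
so $\|b_t^+-b_t^-\|_1\le20\sigma$.

Let $f$ be either sensor and $q_t$ the normalized density. Given $(\mathcal H_t,I_t)$, the mean of $O_{t+1}$ is $\tau\sum_j\langle q_tu_j\rangle\langle v_jf\rangle$. Since $f$ depends only on $(k,\alpha)$, this vanishes unless $I_t$ is a test. For test $l$ it equals
$$\frac\tau n\sum_{k,k'}G_l(k,k')\langle q_t\alpha\beta e_k\rangle x_{k'}.$$

Suppose $t=0$, or $I_{t-1}$ is not a probe with $v=\beta$. By (1), $q_t$ is then the sum of a function independent of $\beta$ and a function odd in $\zeta$. The mean is again zero.

If $I_{t-1}$ is the probe $\mathbb 1_m\otimes\beta$, then $q_t=(1+O_tf)(1+\tau b_{t-1}(m)\beta)$. The mean is
$$\tau^2n^{-2}\,b_{t-1}(m)\,O_t\,g_l(x).$$

We have $g_l(x^+)=g_l(x^-)=O(\sigma^\theta)$. So the two conditional means differ only at experiments, and by $O(\sigma^{\theta+1})$. Both lie in $[-1/2,1/2]$. By the chain rule, the laws $\mathbb P_\pm$ of the history satisfy
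$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le C\sigma^{2\theta+2}\,\mathbb E_+N=CT^{-\gamma}\,\mathbb E_+N.\tag{EC.2}$$

**Step 2: Reward.** Let $\Delta=\lambda\tau^2n^{-3}\sigma^3$, so that $\Delta T=cT^\gamma$. If $I_{t-3},I_{t-2},I_{t-1}$ are bets, (EC.1) gives
$$\lambda\,\mathbb E_\pm[r(M_t)|\mathcal H_t]=\pm\Delta\, O_{t-2}O_{t-1}O_t.$$
In particular $\rho^*(f^\pm)\ge\frac12+\Delta$.

Let $Z$ be the sum of $I_tO_{t-2}O_{t-1}O_t$ over the bets preceded by three bets. Then $|Z|\le T$. There are at most $3N+3$ other bets, each earning at most $\frac12+\lambda$. Since $3\lambda\le1/4$, the regret under $f^\pm$ is at least
$$\Delta(T\mp\mathbb E_\pm Z)+\tfrac14\mathbb E_\pm N-1.$$

If the divergence in (EC.2) exceeds $1/2$, then $\mathbb E_+N\ge cT^\gamma$. Otherwise Pinsker's inequality gives $\mathbb E_+Z-\mathbb E_-Z\le T$, and the two regrets sum to at least $\Delta T-2$. In both cases one of the regrets is at least $cT^\gamma$.

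### EC.2.2. The Upper Bound

Now let $f$ be arbitrary. Write $f=f^{\mathrm e}+f^{\mathrm o}$ for its even and odd parts in $\zeta$. Here $\|\cdot\|$ denotes the maximum norm. Define
$$\Gamma(f)=\big(f^{\mathrm o},(g_l(x(f)))_l\big),\qquad\Phi(f)=\big(\langle f\rangle,\ \Gamma(f),\ \Gamma(f)\otimes f\big).$$

**Step 1: Estimation.** After a reset the state is uniform and independent of the past. Number the observations from that moment, so that $\mathbb EO_1=\langle f\rangle$. Let $j\in\{0,1\}$.

- For a reset followed by the probe $\mathbb 1_m\otimes v$, the moment $\mathbb E[O_1^jO_2]$ is affine in the probe's kernel. Its linear part is $\tau f(m)^j\langle vf\rangle/M$.
- For a reset followed by $\mathbb 1_m\otimes\beta$ and test $l$, the moment $\mathbb E[O_1^jO_2O_3]$ is affine in each of the two kernels. Its bilinear part is $\tau^2f(m)^jg_l(x(f))/(Mn^2)$.

These parts are isolated by replacing kernels with the reset and taking alternating sums. Thus a fixed sequence of experiments gives a bounded unbiased estimate of $\Phi(f)$.

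Repeat this sequence $\lceil T^\gamma\rceil$ times, and choose a sensor $\hat f$ for which $\Phi(\hat f)$ is closest to the average. Then $\eta:=\|\Phi(f)-\Phi(\hat f)\|$ satisfies $\mathbb E\eta\le CT^{-\gamma/2}$. The identity
$$\Gamma(f)\otimes(f-\hat f)=\Gamma(f)\otimes f-\Gamma(\hat f)\otimes\hat f+(\Gamma(\hat f)-\Gamma(f))\otimes\hat f$$
and its symmetric version give
$$\max\{\|\Gamma(f)\|,\|\Gamma(\hat f)\|\}\,\|f-\hat f\|\le2\eta.\tag{EC.3}$$

Let $x=x(f)$ and $\hat x=x(\hat f)$, and let $\sigma$ now be the largest of $|x_k|,|\hat x_k|$ for $k\le3$. By (G1) and (EC.3),
$$|x_1x_2x_3-\hat x_1\hat x_2\hat x_3|\le3\sigma^2\min\{2\sigma,C\eta\sigma^{-\theta}\}\le C\eta^{3/(\theta+1)}.\tag{EC.4}$$
For the last step, distinguish whether $\sigma\le\eta^{1/(\theta+1)}$ and use $\theta>2$.

**Step 2: A finite window suffices.** The uniform distribution is stationary under bets. For this stationary chain and $H=\lceil\log_2T\rceil+3$, set
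$$Q_f(o_{1:H})=\mathbb E\Big[r(M_H)\prod_{t=1}^H\frac{1+o_tf(M_t)}2\Big].$$
Conditionally on the observations, the hidden chain is Markov, with kernels proportional to $P(m,m')h_t(m')$ for some $h_t\ge0$. Each row dominates $\frac{1-\tau}{1+\tau}\ge\frac12$ times the normalization of $h_t$. Hence $\mathbb E[r(M_H)|M_0=m,O_{1:H}]$ varies by at most $2^{1-H}$ with $m$. Together with Lemma EC.3, this gives
$$\rho^*(f)\le\tfrac12+\lambda(\|Q_f\|_1+2^{1-H}).$$

After exploring, the policy resets and then always bets, using the sign of $Q_{\hat f}$ at the last $H$ observations. Apart from the first $H$ bets, its expected reward per period is at least
$$\tfrac12+\lambda(\|Q_f\|_1-2\|Q_f-Q_{\hat f}\|_1).$$

**Step 3: The error in $Q$.** By (EC.1),
$$Q_{f^{\mathrm e}}(o_{1:H})=\frac{\tau^2x_1x_2x_3}{2^Hn^3}\,o_{H-2}o_{H-1}o_H\prod_{t\le H-3}(1+o_t\langle f\rangle).$$
So (EC.4) gives $\|Q_{f^{\mathrm e}}-Q_{\hat f^{\mathrm e}}\|_1\le C\eta^{3/(\theta+1)}+H\eta$.

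On $[-1,1]^{\mathcal M}$, the first and second derivatives of $f\mapsto Q_f$, from the maximum norm to $\ell_1$, have norms at most $H$ and $H^2$. Integrate the first derivative along $f^{\mathrm e}+yf^{\mathrm o}$ and along $\hat f^{\mathrm e}+y\hat f^{\mathrm o}$, for $y\in[0,1]$. With (EC.3), we obtain
$$\|(Q_f-Q_{f^{\mathrm e}})-(Q_{\hat f}-Q_{\hat f^{\mathrm e}})\|_1\le H^2\|f^{\mathrm o}\|\,\|f-\hat f\|+H\|f^{\mathrm o}-\hat f^{\mathrm o}\|\le3H^2\eta.$$

By Jensen's inequality, the total regret is at most
$$C\big(T^\gamma+T^{1-3\gamma/(2\theta+2)}+H^2T^{1-\gamma/2}\big).$$
The second exponent equals $\gamma$. The third term is $o(T^\gamma)$ because $\gamma>2/3$. ∎

## EC.3. Proof of Theorem 1

In both parts the variables are $x_1,x_2,x_3,y_0,\dots,y_p$, so $n=p+4$. To verify (G1), take a point of $[-1,1]^n$ at which all the forms are bounded in absolute value by $\mu\in(0,1]$. Put $Y_j=\max(|y_j|,\sqrt\mu)$.

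(a) The number $\theta=(5\gamma-2)/(2-2\gamma)$ is rational and exceeds 2. Write $\theta=2p/a$ with integers $1\le a<p$, and take the forms
$$x_k^2-y_a^2\quad(k\le3),\qquad y_j^2-y_{j-1}y_{j+1}\quad(0<j<p),\qquad y_p^2.$$
Then $Y_j^2\le2Y_{j-1}Y_{j+1}$, so $\log Y_j+j^2$ is convex in $j$. Since $Y_0\le1$ and $Y_p=\sqrt\mu$, we get $Y_a\le C\mu^{1/\theta}$. Also $x_k^2\le2Y_a^2$, which proves (G1). For (G2), take $y_j=\frac12(2\sigma)^{j/a}$.

(b) We use repeated squaring, the classical source of large Łojasiewicz exponents (see Kollár 1999). Take the forms
$$x_k^2-y_1^2\quad(k\le3),\qquad y_j^2-y_0y_{j+1}\quad(0<j<p),\qquad y_p^2.$$
Now $Y_j^2\le2Y_{j+1}$ for $0<j<p$, so $Y_1\le2\mu^{2^{-p}}$. This proves (G1) with $\theta=2^p$. For (G2), take $y_0=\frac12$ and $y_j=\frac12(2\sigma)^{2^{j-1}}$ for $j\ge1$.

Proposition 1 gives both statements. ∎

## EC.4. Proof of Theorem 2

A probabilistic automaton has states $1,\dots,n$, initial state 1, an accepting set $S$, and a rational stochastic matrix $A_a$ for each letter $a$. It is undecidable whether some word is accepted with probability greater than $1/2$ (Paz 1971; see Gimbert and Oualhadj 2010).

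We use the conventions of Section 3 on the states $(k,\alpha,\zeta)$, so $M=4n$. The actions are:

- *start*, with $K=1\otimes(\zeta e_1)$ and reward $\frac12$;
- each letter $a$, with $K=\sum_{k,k'}A_a(k,k')(\zeta e_k)\otimes(\zeta e_{k'})$ and reward $\frac12$;
- two bets $i=\pm1$, with $K=0$ and reward $\frac12+\frac{2\lambda}3\zeta\,(i\alpha\mathbb 1_{\{k\in S\}}-\frac12)$;
- probes $\mathbb 1_m\otimes v$ with reward zero, where $v$ runs through a rational basis of $\{1,\alpha\}^\perp$ with $|v|\le1$.

Call a sensor *plain* if it depends only on $\alpha$. Suppose the sensor is plain and the initial state is uniform. Consider a bet with no probe since the previous bet, or since time zero if it is the first.

In such a stretch, $\alpha$ is redrawn in each period independently of $(k,\zeta)$. So it is conditionally independent of $(k,\zeta)$ given the history. The vector $z=(\mathbb E[(\zeta e_k)(M_t)|\mathcal H_t])_k$ begins the stretch at zero. A start sets it to $(\tau/n,0,\dots,0)$, and letter $a$ multiplies it by $(\tau/n)A_a$. The conditional reward of the bet is therefore
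$$\tfrac12+\tfrac{2\lambda}3\|z\|_1\big(i\,\mathbb E[\alpha(M_t)|\mathcal H_t]\,\mathrm{acc}-\tfrac12\big).\tag{EC.5}$$
Here $\mathrm{acc}$ is the acceptance probability of the word played since the last start. It is irrelevant if $z=0$.

**Case 1: Some word has $\mathrm{acc}>1/2$.** Under either sensor $f=\pm\alpha$, the oracle can repeatedly start, play this word and bet correctly. Its gain exceeds $1/2$.

Every right factor $v_j$ of every kernel is orthogonal to $\alpha$. So the observations are fair coin flips under both sensors, and the histories have the same law. Averaged over the two sensors, (EC.5) is at most $1/2$. A probe loses $1/2$ and affects at most one bet, which gains at most $\lambda$. Every policy thus earns at most $T/2$ on average over the two sensors, and $\mathcal R_T^*=\Theta(T)$.

**Case 2: No such word exists.** By (EC.5) and Lemma EC.3, every plain sensor has gain $1/2$. Let $\Gamma(f)$ be the projection of $f$ onto $\{1,\alpha\}^\perp$. Since $f-\Gamma(f)$ is a plain sensor, Lemma EC.2 gives $\rho^*(f)\le\frac12+C\|\Gamma(f)\|$.

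Use a bet as the reset, and estimate $(\Gamma(f),\Gamma(f)\otimes f)$ from $\lceil T^{4/5}\rceil$ repetitions as in Section EC.2.2. With $s=T^{-1/5}$, inequality (EC.3) holds and $\mathbb E\eta\le Cs^2$.

If $\|\Gamma(\hat f)\|\le s$, play start thereafter, losing at most $C(s+\eta)$ per period. Otherwise $\|f-\hat f\|\le2\eta/s$, and we follow the policy of Lemma EC.2 for $\{\hat f\}$. The expected regret is $O(T^{4/5})$. ∎

## EC.5. Proof of Proposition 2

We first prove a uniform version of the dimension count used to test equivalence of automata (Paz 1971).

Fix a nonzero row vector $u\in\mathbb R^{2M}$ and an algebra $\mathcal A$ of $2M\times2M$ matrices, with a basis containing the identity. Let $X_o$, $o\in\mathcal O$, be matrices with entries in $[-1,1]$. A *word of degree* $j$ is a product $B_0X_{o_1}B_1\cdots X_{o_j}B_j$ in which the $B$'s are basis elements. Words of degree at most $\kappa$ are *basic*. If $\dim u\mathcal A=1$, the products $X_{o_1}\cdots X_{o_{\kappa+1}}$ are also basic.

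**Lemma EC.4.** *For every word $W$, the vector $uW$ is a linear combination of the vectors $uW'$ with $W'$ basic. The coefficients can be bounded by a constant that depends on $\deg W$ but not on the $X_o$.*

*Proof.* Regard the entries of the $X_o$ as indeterminates. By Hilbert's basis theorem, the module generated by the vectors $uW$ over the polynomial ring is generated by those of degree at most some $j_0\ge2M$. Polynomials are bounded on the cube. So every $uW$ is a bounded combination of these generators, and it suffices to treat degrees up to $j_0$.

Suppose the required coefficients tend to infinity along a sequence of tuples $(X_o)$. For each tuple, choose among the generators a basis of their span with maximal volume. By Cramer's rule, all generators have coordinates in $[-1,1]$. The span is invariant under the $X_o$ and the basis elements of $\mathcal A$. By the first paragraph, these act in the chosen coordinates by bounded matrices.

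Pass to a subsequence on which the dimension is constant and these matrices and the coordinates of $u$ converge. In the limit, let $U_j$ be the span of the vectors $uW$ with $\deg W\le j$. Then:

- $U_{j_0}$ is the whole coordinate space, since it contains the coordinate vectors.
- Each $U_j$ is $\mathcal A$-invariant, since the multiplication table of $\mathcal A$ survives the limit.
- $\dim U_0=\dim u\mathcal A$. Indeed, the chosen basis vectors are bounded, so the coordinate maps are uniformly bounded below on the fixed space $u\mathcal A$.

Unless $U_j$ is the whole space, $U_j+\sum_oU_jX_o\subseteq U_{j+1}$ is strictly larger than $U_j$. Suppose $U_\kappa$ is not the whole space. As the dimension is at most $2M=\kappa+2$, we must have $\dim U_j=j+1$ for all $j\le\kappa+1$. Hence $\dim u\mathcal A=1$ and $U_{j+1}=U_j+\sum_oU_jX_o$. The whole space is then spanned by $u$ times products of at most $\kappa+1$ matrices $X_o$.

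In either case the basic words span in the limit. Some of them therefore have determinant bounded away from zero along a tail of the subsequence. This gives bounded coefficients, a contradiction. ∎

**Setup.** Let $\mathbf P_i=\operatorname{diag}(P^{(i)},P^{(i)})$ and $\mathbf D_o=\operatorname{diag}(D_o,\hat D_o)$. Put $u=(\omega,-\omega)$ and $\psi(A)=uA\mathbf 1$. The values of $\psi$ on products of the matrices $\mathbf P_i\mathbf D_o$ are the differences of the observable laws.

We have $\mathbf P_i=\sum_o\mathbf P_i\mathbf D_o$ and $\mathbf D_o=\mathbf P_1^{-1}(\mathbf P_1\mathbf D_o)$, where $\mathbf P_1^{-1}$ is a polynomial in $\mathbf P_1$. Consequently:

**(∗)** Each product of matrices $\mathbf P_i$ and $\mathbf D_o$ is a linear combination of products of the $\mathbf P_i\mathbf D_o$, with coefficients independent of the sensors. For a product of the $\mathbf D_o$ alone, only $i=1$ is needed.

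Let $z_1,\dots,z_{2M}$ be the rows of $\Omega$ and $\hat\Omega$, and let $C_0\ge1$ be a constant chosen below. Starting from the trivial partition $\Pi_0$ of the row indices, let $\delta_j$ be the largest Euclidean diameter of a block of $\Pi_j$.

While $\delta_j>C_0s$, obtain $\Pi_{j+1}$ by splitting a block of diameter $\delta_j$ into parts $S,S'$ at distance at least $\delta_j/(2M)$. To do so, project onto a diameter and cut at the largest gap. The process stops at some $J<2M$.

Let $\mathcal A_j$ be the algebra generated by the $\mathbf P_i$ and the diagonal indicators of the blocks of $\Pi_j$. Only finitely many such algebras exist, and we fix a basis for each in advance. For $j<J$, choose a base row in every block. Let $X_o^j$ be the diagonal matrix with entries $(z_m(o)-z_{\mathrm{base}(m)}(o))/\delta_j$. Words in $(\mathcal A_j,X^j)$ are called *level-$j$ words*.

**Claim.** *For $j<J$, every level-$j$ word satisfies $|\psi(W)|\le C_{\deg W}(s/\delta_j)^\kappa$, with constants independent of $C_0$.*

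By Lemma EC.4, only basic words need to be considered. At level zero, $\delta_0X_o^0$ is $\mathbf D_o$ minus a bounded multiple of the identity. Choose $\ell$ large enough that (∗) covers the basic words. Those of degree at most $\kappa$ then have $|\psi|\le Cd\,\delta_0^{-\kappa}$. Those of degree $\kappa+1$ occur only for balanced problems, and have $|\psi|\le Cd_1\delta_0^{-\kappa-1}$. Since $s+\operatorname{diam}\Omega\le2\delta_0$, the claim holds for $j=0$.

For the induction step, consider the polynomial
$$1-\prod_{m\in S}\Big(1-\prod_{m'\in S'}\frac{|z-z_{m'}|^2}{|z_m-z_{m'}|^2}\Big).$$
It equals 1 on the rows in $S$ and 0 on those in $S'$. Its coefficients in the variable $(z-z_{\mathrm{base}})/\delta_j$ are bounded. Multiplying by the indicator of $S\cup S'$ expresses the indicator of $S$ as a bounded combination of level-$j$ words of bounded degree. The same then holds for every basis element of $\mathcal A_{j+1}$.

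If $j+1<J$, it also holds for $(\delta_{j+1}/\delta_j)X_o^{j+1}$, which differs from $X_o^j$ by a bounded combination of block indicators. Since $u$ has no zero entry and $\Pi_{j+1}$ is nontrivial, $\dim u\mathcal A_{j+1}\ge2$. All basic words at level $j+1$ thus have degree at most $\kappa$, and
$$|\psi(W)|\le C(\delta_j/\delta_{j+1})^\kappa(s/\delta_j)^\kappa.$$
This proves the claim.

**Rounding.** If $J\ge1$, the argument above gives $|\psi(B)|\le CC_0^{-\kappa}$ for each basis element $B$ of $\mathcal A_J$. These numbers belong to a finite set determined by the transition matrices. For a large enough $C_0$ they must be zero. Thus $\psi$ vanishes on $\mathcal A_J$. This is also true if $J=0$, since the two diagonal blocks of any element of $\mathcal A_0$ coincide.

Applying $\psi$ to block indicators shows that every block of $\Pi_J$ contains a row of $\hat\Omega$. Link two rows of $\hat\Omega$ if their distance is at most $C_0s$. Define $\tilde\Omega$ by replacing each row with a fixed representative of its connected component. This sensor depends only on $\hat\Omega$ and $s$.

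The rows of $\hat\Omega$ in one block receive the same representative. Give that representative to the rows of $\Omega$ in the block, and call the result $\Omega'$. Then $\|\Omega-\Omega'\|\le Cs$. The matrices $\mathbf D_o$ of the pair $(\Omega',\tilde\Omega)$ lie in $\mathcal A_J$, so these two sensors are equivalent. ∎

## EC.6. Proof of Theorem 3

By (∗), equivalent sensors give the measure $\nu_\Omega=\sum_m\omega(m)\delta_{\Omega(\cdot|m)}$ the same moments. They therefore give the same measure, and an equivalence class has at most $M^M$ members.

### EC.6.1. The Dichotomy

If some class is not compatible, the regret is linear by Section EC.1. Suppose that all classes are compatible. If the problem is balanced, number the actions so that action 1 maximizes $\omega R(\cdot,i)$. Let $T$ be large and
$$s=(\log^2T/T)^{1/(2\kappa+2)}.$$

To draw a sample, play action 1 for $\lceil3\epsilon^{-1}\log T\rceil$ periods and then play a prescribed sequence of $\ell$ actions. The first part brings the state within $T^{-3}$ of $\omega$ in total variation, whatever happened before the sample. By the Azuma–Hoeffding inequality, $N\ge csT$ periods of sampling estimate the probabilities in $d$, or those in $d_1$, to within $C\log T/\sqrt N$. The failure probability is $O(1/T)$ and contributes $O(1)$ to the regret.

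**Phase 1.** Sample all action sequences in turn for $\lceil sT\rceil$ periods. The cost is $O(sT)$, and the estimation error is $O(s^{\kappa+1/2})$.

**Phase 2 (balanced problems only).** The total variance of $\nu_\Omega$ is comparable to $(\operatorname{diam}\Omega)^2$. By (∗), it is a fixed polynomial in the estimated probabilities. Since $\kappa\ge2$, Phase 1 estimates it to within $O(s^2)$. Let $\hat\delta$ be $s$ plus the square root of the positive part of this estimate. Then $\hat\delta$ is comparable to $s+\operatorname{diam}\Omega$.

Sample with action 1 alone for $\lfloor sT/(2\hat\delta)\rfloor$ periods. The error in the probabilities defining $d_1$ is at most $Cs^\kappa\sqrt{s\hat\delta}\le C\hat\delta s^\kappa$.

For a sensor with identical rows, the belief started at $\omega$ stays there, so the gain is $\omega R(\cdot,1)$. Lemma EC.2 then gives $\rho^*(\Omega)\le\omega R(\cdot,1)+C\operatorname{diam}\Omega$. This phase therefore also costs $O(sT)$.

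**Phase 3.** Choose a sensor $\hat\Omega$ that agrees with all estimates to within their error bounds. Outside the failure event, the true sensor is one candidate. Proposition 2 applies with a constant multiple of $s$ and yields $\tilde\Omega$. Follow the policy of Lemma EC.2 for the equivalence class of $\tilde\Omega$. The true sensor is within $O(s)$ of a member of this class, so the remaining regret is $O(sT)$.

Since $2\kappa+2=4M-2$, this proves (a).

### EC.6.2. Sharpness

For a large number $z$, let $\phi_m=(-1)^mz^{m-M}$ for $1\le m\le M$. Define the distribution $\omega$ by
$$\omega(m)\propto\Big(\phi_m\prod_{j\ne m}(\phi_m^2-\phi_j^2)\Big)^{-1}.$$
All these numbers have sign $(-1)^M$, so $\omega>0$.

Let $\mu_k=\sum_m\omega(m)\phi_m^k$. Lagrange interpolation at the nodes $\phi_m^2$ gives $\mu_k=0$ for all odd $k\le2M-3$. Moreover, $\omega(m+1)/\omega(m)\sim z^{1-2m}$ as $z\to\infty$. Fix $z$ so that these ratios are at most $1/2$. Distinct sets of states then have distinct weights.

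Take two actions $\pm1$ with
$$P^{(\pm1)}=\tfrac12\mathrm{Id}+\tfrac12\mathbf 1\omega,\qquad R(m,\pm1)=\tfrac12(1\pm\phi_m).$$
Assumptions A and B hold. The measure $\nu_\Omega$ determines $\Omega$, so all equivalence classes are singletons. The second alternative of (a) therefore holds.

Consider the sensors $\Omega^\pm(o|m)=(1\pm o\sigma\phi_m)/2$, with $o=\pm1$, $\sigma\le1/4$ and $b=\omega$.

**Information.** In each period the state is redrawn from $\omega$ with probability $1/2$. Revealing the redraw times can only increase the divergence, and it splits the observations into independent runs.

Relative to the uniform distribution, a run of length $l$ has density
$$\sum_{S\subseteq\{1,\dots,l\}}(\pm\sigma)^{|S|}\mu_{|S|}\prod_{t\in S}o_t\ \ge\ (1-\sigma)^l.$$
By Parseval's identity, the $\chi^2$ divergence for this run is at most
$$4(1-\sigma)^{-l}\sum_{k\ge2M-1}\binom lk\sigma^{2k}\le4\sigma^{4M-2}\,l^{2M-1}(17/12)^l.$$
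The expected number of runs of length $l$ is at most $2^{1-l}T$. Summing over $l$ gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le CT\sigma^{4M-2}$.

**Reward.** Playing $I_t=\pm O_t$ shows that $\rho^*(\Omega^\pm)\ge(1+\sigma\mu_2)/2$.

Let $h_t^\pm=\mathbb E_\pm[\phi_{M_t}|\mathcal H_t]$. An observation moves the belief by $O(\sigma)$, and a transition halves its distance from $\omega$. So the belief stays within $O(\sigma)$ of $\omega$. Since $\mu_1=0$, Bayes' rule gives
$$h_t^\pm=\tfrac12h_{t-1}^\pm\pm\sigma\mu_2O_t+O(\sigma^2).$$
Hence $|h_t^\pm|\le C\sigma$ and $|h_t^++h_t^-|\le C\sigma^2$ along every history. For any policy, it follows that
$$\mathbb E_+[I_th_t^+]+\mathbb E_-[I_th_t^-]\le C\sigma\big(\sigma+\|\mathbb P_+-\mathbb P_-\|_{\mathrm{TV}}\big).$$

Take $\sigma=c_0T^{-1/(4M-2)}$. By Pinsker's inequality, the right side is at most $\sigma\mu_2$ when $c_0$ is small. The regrets under the two sensors then sum to at least $T\sigma\mu_2/2$, which proves (b). ∎
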